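\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\head}[1]{\vskip 4mm\noindent #1\par\nopagebreak\vskip 1mm}
\newcommand{\bib}{\vskip 2mm\noindent}

\begin{document}

\noindent A SHARP THRESHOLD FOR UNIMODALITY IN MULTIDIMENSIONAL REGRESSION MODELS
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

A multidimensional regression with unknown noise covariance is commonly fitted by minimising the log-determinant of the residual covariance matrix, through iterated generalised least squares. This cost function is not convex. We determine how many parameters a linear model, with arbitrary linear constraints, can have before spurious minima appear: the answer is two thirds of the number of observations. With $K$ parameters, $d$ responses and Gaussian noise, $n\geq(3/2+\delta)K+C_\delta d$ observations ensure that, with probability exponentially close to one, the cost function has a single stationary point and the iteration converges to it from every initial value. No condition is imposed on the design, apart from identifiability, or on the conditioning of the covariance matrix. For fixed $d$, the same threshold holds for any square integrable noise. The constant $3/2$ cannot be lowered: with fewer observations, there are models in which the iteration misses the global minimum with probability tending to one.

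\head{1. INTRODUCTION}

Let $Y_1,\dots,Y_n$ be random vectors of $\R^d$, $d\geq2$, generated by
\[
Y_t=Z_tw^0+\varepsilon_t,\tag{1}
\]
where
\begin{itemize}
\item $w^0\in\R^K$ is unknown and the $Z_t$ are known $d\times K$ matrices. We only require that $w\mapsto(Z_1w,\dots,Z_nw)$ be injective.
\item The $\varepsilon_t$ are i.i.d., with mean zero. Their covariance matrix $\Gamma_0$ is invertible and otherwise unknown.
\end{itemize}
This covers every multivariate linear regression with linear constraints, within or across equations. Examples are the seemingly unrelated regressions of Zellner (1962), pooled regressions and growth curve models. A random design independent of the noise is handled by conditioning. We write
\[
\Gamma_n(w)=\frac1n\sum_{t=1}^n(Y_t-Z_tw)(Y_t-Z_tw)^T,\qquad U_n(w)=\log\det\Gamma_n(w).
\]
Minimising $U_n$ amounts to maximising the Gaussian likelihood. For a fixed regular model, linear or not, Rynkiewicz (2008) shows that the global minimiser is asymptotically as good as generalised least squares with known $\Gamma_0$, and that $U_n$ yields a $\chi^2$ test. Only second moments of the noise are required. To use such results, one must be able to find the global minimiser.

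\head{1.1. ITERATED GENERALISED LEAST SQUARES}

The standard method starts from the ordinary least squares estimator $w^{(1)}$ and repeats
\[
w^{(k+1)}=\arg\min_w\ \tr\left(\Gamma_n(w^{(k)})^{-1}\Gamma_n(w)\right).\tag{2}
\]
It is often presented as a way of minimising $U_n$, as in Section 1.1 of Rynkiewicz (2008). However, the classical result of Oberhofer and Kmenta (1974) only says that its accumulation points are stationary. Drton and Richardson (2004) found that a model with $d=K=2$ can have five stationary points, and showed that in this fixed model the probability of multimodality vanishes as $n\to\infty$. Drton (2006) treats several other small models by computer algebra. For the related problem of linear covariance models, Zwiernik et al.\ (2017) show that, with enough observations, the maximum lies with high probability in a region where the log-likelihood is concave.

For large $K$ and $d$, the closest results are those of Jain and Tewari (2015), who use a fresh sample at each step, and of Chen and Banerjee (2018), who remove this requirement. They assume a random sub-Gaussian design and bound the distance from the iterates to $w^0$. Such bounds do not decide whether $U_n$ is unimodal or whether (2) reaches its minimum.

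\head{1.2. THE NUMBER OF PARAMETERS}

Some restriction on $K$ and $d$ is unavoidable. Suppose that the noise is Gaussian, that all the regressors belong to the first equation, and that $n<K+d$. Then these regressors and the other $d-1$ responses almost surely span $\R^n$, so $\inf U_n=-\infty$.

We show that a sample size of order $K+d$ is also sufficient for unimodality, for every design and every $\Gamma_0$, and we find the exact constant in front of $K$. The transition occurs at $K=2n/3$, well before the minimum ceases to exist.

The proof has three parts. First, at any nearly stationary point, $\Gamma_n(w)$ is comparable to $\Gamma_n(w^0)$ and differs from it essentially in a bounded number of directions. Next, there are few enough such matrices for the stationarity equation to be replaced by its expectation. Finally, a deterministic trace inequality shows that, for $K<2n/3$, every solution of the averaged equation is stable. All stationary points are then strict local minima, so there is only one.

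\paragraph{Organisation of the paper.}
Section 2 states two theorems, one for each side of the threshold. Section 3 describes a model in which the transition can be calculated explicitly, and Section 4 concludes. The proofs are in the appendix.

\head{2. PROPERTIES OF THE COST FUNCTION}

We use either of two conditions on the noise.

\paragraph{Gaussian condition (G).} The law of $\varepsilon_t$ is ${\cal N}(0,\Gamma_0)$.

\paragraph{Moment condition (M).} The dimension $d$ is fixed and $\varepsilon_t=\Lambda\xi_t$. The $\xi_t$ are i.i.d.\ with a fixed centred law $\mu$ whose covariance is the identity. The invertible matrix $\Lambda$ may depend on $n$.

\paragraph{Theorem 1.}
{\it Let $0<\kappa_0<2/3$ and $\delta>0$. There are positive constants $\gamma,c,C$, depending only on $\kappa_0$ and $\delta$, with the following property. In any model (1) with $K\leq\kappa_0n$, the three statements below hold together
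\begin{itemize}
\item with probability at least $1-Ce^{-cn}$, under (G), if $d\leq\gamma n$;
\item with probability tending to one as $n\to\infty$, uniformly in the design and in $\Lambda$, under (M).
\end{itemize}
\begin{enumerate}
\item The function $U_n$ is finite on $\R^K$, tends to infinity at infinity, and has exactly one stationary point $\hat W_n$. Its Hessian at $\hat W_n$ is positive definite.
\item For every initial value, the iteration (2) converges to $\hat W_n$, and $\Delta_k=U_n(w^{(k)})-U_n(\hat W_n)$ satisfies
\[
\Delta_{k+1}\leq\Delta_k-c\min(1,\Delta_k).
\]
From ordinary least squares, an accuracy $\Delta_k\leq\eta<1$ is reached within $C(d\log(3\chi_n)+\log(1/\eta))$ steps, where $\chi_n$ is the condition number of $\Gamma_n(w^0)$.
\item We have $\frac13\Gamma_n(w^0)\leq\Gamma_n(\hat W_n)\leq\frac65\Gamma_n(w^0)$ and
\[
\sum_{t=1}^n\left\Vert\Gamma_0^{-1/2}Z_t(\hat W_n-w^0)\right\Vert^2\leq\frac32K+\delta n.
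\]
\end{enumerate}}

\paragraph{Remark.}
For generalised least squares with known $\Gamma_0$, the last sum has expectation $K$. So, when $K$ is proportional to $n$ and below the threshold, not knowing $\Gamma_0$ costs asymptotically at most a factor $3/2$, however ill-conditioned $\Gamma_0$ is. Also, under a linear null hypothesis the theorem applies to both the restricted and the full model. Hence (2) computes both minima in the test statistic of Rynkiewicz (2008).

\vskip 2mm
The bound $2/3$ is optimal in every dimension and for every law of the noise.

\paragraph{Theorem 2.}
{\it Fix $d\geq2$ and $\mu$ as in (M), and let $K/n\to\kappa\in(2/3,1)$. There are a fixed matrix $\Lambda$, a sequence of designs and a constant $c>0$ such that, with probability tending to one:
\begin{enumerate}
\item $U_n$ has a local minimum whose value is at least $\inf U_n+c$;
\item the iteration (2), started from ordinary least squares, satisfies $U_n(w^{(k)})\geq\inf U_n+c$ for all $k$.
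\end{enumerate}}

\head{3. AN EXPLICIT EXAMPLE}

\paragraph{The model.}
Split $\{1,\dots,n\}$ into sets $J_0,J_1,J_2$ of sizes $n-K$, $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$, with $K/n\to\kappa\in(0,1)$. For $i=1,2$ and $t\in J_i$, the $i$th component of $Y_t$ has its own free mean. All the other means are zero. A similar pattern appears in the missing data example of Murray (1977). Under (G), a rotation of $\R^n$ turns this model into any seemingly unrelated regression in which the first two equations have mutually orthogonal regressor spaces of these dimensions and the other equations have no regressors.

For a positive definite $\Gamma$, let $w(\Gamma)$ minimise $\tr(\Gamma^{-1}\Gamma_n(w))$, and put
\[
\Psi_n(\Gamma)=\Gamma_n(w(\Gamma)),\qquad
\Phi_n(\Gamma)=\log\det\Gamma+\tr\left(\Gamma^{-1}\Psi_n(\Gamma)\right)-d.
\]
With probability tending to one, the observations in $J_0$ make every $\Gamma_n(w)$ invertible. Then $\Phi_n(\Gamma_n(w))\leq U_n(w)$ for all $w$. Since $\log\det X\leq\tr X-d$ for positive definite $X$,
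\[
\Phi_n(\Psi_n(\Gamma))\leq\log\det\Psi_n(\Gamma)\leq\Phi_n(\Gamma),\tag{3}
\]
and the second inequality is strict unless $\Psi_n(\Gamma)=\Gamma$.

Both $\Phi_n$ and $\Psi_n$ are affine in the three matrices $n^{-1}\sum_{t\in J_i}\varepsilon_t\varepsilon_t^T$, with coefficients continuous in $\Gamma$. For a fixed noise law they therefore converge in probability, uniformly on compact sets, and their limits satisfy (3). Let $\Phi$ and $\Psi$ be the limits when $\Gamma_0=I$.

\paragraph{Results.}
Take first $d=2$, and let $\Gamma$ have variances $a,b$ and correlation $\rho$. The minimum of $x^T\Gamma^{-1}x$ over $x_1$ is $x_2^2/b$, and its minimum over $x_2$ is $x_1^2/a$. Hence
\[
\Phi(\Gamma)=\log\left(ab(1-\rho^2)\right)+\left(\frac1a+\frac1b\right)\left(\frac{1-\kappa}{1-\rho^2}+\frac\kappa2\right)-2.\tag{4}
\]
Minimising over $a$ and $b$ leaves $2\log\left((1-\kappa)/u+\kappa u/2\right)$, where $u=\sqrt{1-\rho^2}\in(0,1]$. If $\kappa\leq2/3$, the minimum is at the true value $\rho=0$. If $\kappa>2/3$, there are exactly two global minimisers $\Gamma_+$ and $\Gamma_-$, given by
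\[
a=b=\kappa,\qquad\rho=\pm\sqrt{3-2/\kappa}.
\]
Beyond the threshold, the cost function thus creates a correlation of either sign between two uncorrelated noises.

For $d>2$, describe $\Gamma$ by the covariance $\Gamma''$ of the last $d-2$ coordinates, the matrix $B$ of the regression of the first two coordinates on them, and the residual covariance $\Gamma'$. Then $\Phi$ is the sum of expression (4) at $\Gamma'$, of $\log\det\Gamma''+\tr(\Gamma''^{-1})-(d-2)$, and of a positive definite quadratic form in $B$. So there are the same two minimisers, completed by $B=0$ and $\Gamma''=I$. By (3), they are fixed points of $\Psi$.

\head{4. CONCLUSION}

For constrained linear models, the log-determinant estimator can be computed by iterated generalised least squares, without restarts, as long as $K/n$ stays below $2/3$ and $d/n$ is small enough. This is the best condition on $K/n$ that is valid for all designs; a particular design may allow more parameters. The proof does not identify the best value of $\gamma$. It uses the linearity of the model and the independence of design and noise, so it does not cover autoregressions or the hidden weights of a multilayer perceptron.

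\head{5. APPENDIX}

\paragraph{Proof of theorem 1.}
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm, $\Vert\cdot\Vert$ for the operator norm, and $\sym X=(X+X^T)/2$. We may assume $\kappa_0\geq1/2$. Put
\[
\kappa=K/n,\qquad\theta=\sqrt{2/3},\qquad q=\sqrt{\frac{\kappa_0}{2(1-\kappa_0)}}<1.
\]
Let $r$ be a large integer, depending only on $\kappa_0$ and $\delta$, and let $\alpha=r^{-1/2}$. The constants in $O(\cdot)$ are absolute, except in the proof of lemma 1. In particular, they do not depend on $r$, $n$ or $d$.

\subparagraph{Normalisation.}
An invertible linear transformation of the responses shifts $U_n$ by a constant and leaves the map (2) unchanged. So we may suppose $\Gamma_0=I$, and $\Lambda=I$ under (M). The least squares starting point is treated separately at the end.

Let $E$ and $X(w)$ be the $n\times d$ matrices with rows $n^{-1/2}\varepsilon_t^T$ and $n^{-1/2}(Z_tw)^T$. Put
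\[
T=(E^TE)^{1/2},\quad V=ET^{-1},\quad L_0=\{X(w):w\in\R^K\},\quad L=L_0T^{-1}.
\]
Then $V^TV=I$ and $\dim L=K$. In terms of $F=X(w^0-w)T^{-1}\in L$ and $R=V+F$, we have $\Gamma_n(w)=TR^TRT$. We therefore study
\[
f(F)=\log\det(R^TR),\qquad F\in L.
\]

For a positive definite $\Sigma$, let $P_\Sigma$ be the orthogonal projection of $\R^{n\times d}$ onto $L\Sigma^{1/2}$, and let $Q_\Sigma=I-P_\Sigma$. When a symmetric $d\times d$ matrix $S$ is composed with such operators, it stands for the operator $X\mapsto XS$. We denote by $\tau$ the trace of an operator on $\R^{n\times d}$ divided by $n$. Thus $\tau(S)=\tr S$ and $\tau(P_\Sigma)=\kappa$.

Fix an $\alpha$-net $\cal E$, for the Frobenius norm, inside the set
\[
\{\Sigma:\ I/5\leq\Sigma\leq4I,\ \rank(\Sigma-I)\leq3r\}.
\]
For each $\Sigma\in\cal E$ fix a spectral decomposition into rank one projections. Let $\cal S$ consist of all these projections and of an $\alpha$-net inside the set of symmetric matrices with $|S|=1$ and rank at most $2r$. By covering eigenvalues and eigenvectors separately, we can take $\cal E$ and $\cal S$ with at most $e^{C_rd}$ elements.

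All the probability in the proof is contained in the first lemma.

\paragraph{Lemma 1.}
{\it Given $r$ and $\kappa_0$, the following hold with the probabilities stated in theorem 1, for suitable $\gamma,c,C$. The matrix $T$ is invertible, $\Vert T\Vert^2\leq1.01$, and:
\begin{itemize}
\item[(P1)] If $j\geq1$ is an integer, $F\in L$, and $M$ is a $d\times d$ matrix with $\rank(M-aI)\leq4jr$ for some $a\in\R$, then
\[
|\langle V,FM\rangle|\leq\theta\sqrt j\,|FM|.
\]
\item[(P2)] If $\Sigma\in\cal E$, $S\in\cal S$, and $\cal A$ is one of the operators $SQ_\Sigma\Sigma^{1/2}$, $P_\Sigma SQ_\Sigma\Sigma^{1/2}$ and $\Sigma^{-1/2}P_\Sigma\Sigma^{1/2}$, then
\[
\left|\,|{\cal A}V|-\tau({\cal A}{\cal A}^*)^{1/2}\right|\leq\alpha.
\]
\end{itemize}}

\paragraph{Proof under (G):}
The bound on $T$ follows from the usual estimates for singular values of Gaussian matrices (Davidson and Szarek (2001), theorem II.13). The matrix $V$ is independent of $T$, and distributed as the first $d$ columns of a uniform element of $SO(n)$. We condition on $T$, so that $L$ is fixed. Every $1$-Lipschitz function $\phi$ satisfies
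\[
\mathbb P\left(|\phi(V)-\mathbb E\phi(V)|>u\right)\leq2e^{-c_0nu^2},\tag{5}
\]
with $c_0$ absolute (Meckes (2019), chapter 5).

The operators in (P2) have norm at most $5$, and $\mathbb E|{\cal A}V|^2=\tau({\cal AA}^*)$. By (5), the mean and the $L^2$ norm of $|{\cal A}V|$ differ by $O(n^{-1/2})$. A union bound now gives (P2) if $\gamma$ is small. Note that $n\geq2/\gamma$ is then large.

For (P1) we bound a supremum through the dimension of a space of polynomials. This idea appears in Barvinok (2002); see also the moment method of Dartois and McKenna (2026). Fix $j$, and let ${\cal Y}_j$ be the set of unit matrices $FM$ allowed in (P1). Write $M=aI+N_1N_2^T$ with $N_1,N_2\in\R^{d\times4jr}$. Then $FM$ is linear in $K$ variables, and of degree at most two in at most $p=9jrd$ other variables. Counting monomials shows that the tensors $y^{\otimes m}$, $y\in{\cal Y}_j$, span a space of dimension at most
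\[
N=\binom{K+m-1}m\binom{p+2m}p.
\]

Let $G$ be a standard Gaussian $n\times d$ matrix, and $H_m$ the monic Hermite polynomial of degree $m$ for the standard normal law. For unit $y,y'$,
\[
\mathbb E\left[H_m(\langle G,y\rangle)H_m(\langle G,y'\rangle)\right]=m!\,\langle y,y'\rangle^m.
\]
So the polynomials $H_m(\langle G,y\rangle)/\sqrt{m!}$, $y\in{\cal Y}_j$, are unit vectors in a subspace of $L^2$ of dimension at most $N$. If $(\phi_i)$ is an orthonormal basis of this subspace, the square of each of them is at most $\sum_i\phi_i(G)^2$ at every point. Hence
\[
\mathbb E\sup_{y\in{\cal Y}_j}H_m(\langle G,y\rangle)^2\leq m!\,N\leq(K+m)^m\left(e(1+2m/p)\right)^p.
\]
The zeros of $H_m$ lie in $[-2\sqrt m,2\sqrt m]$, so $H_m(u)\geq(u-2\sqrt m)^m$ for $u\geq2\sqrt m$. With $x=p/(2m)$, Jensen's inequality gives
\[
\mathbb E\sup_{y\in{\cal Y}_j}\langle G,y\rangle\leq2\sqrt m+\sqrt{K+m}\,\left(e(1+1/x)\right)^x.\tag{6}
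\]

We can realise $G$ as $V(G^TG)^{1/2}$, with independent factors. By invariance $\mathbb E(G^TG)^{1/2}=\lambda I$, and $\lambda\geq\sqrt n-\sqrt d$ by the singular value estimates cited above. By Jensen's inequality again, $\mathbb E\sup_{{\cal Y}_j}\langle V,y\rangle$ is at most the right side of (6) divided by $\sqrt n-\sqrt d$.

Take $m=j\lceil\eta n\rceil$, so that $x\leq9r\gamma/(2\eta)$. Since $\sqrt{\kappa_0}<\theta$, choosing first $\eta$ and then $\gamma$ small gives, for all $j$,
\[
\mathbb E\sup_{y\in{\cal Y}_j}\langle V,y\rangle\leq(\theta-\eta)\sqrt j.
\]
The set ${\cal Y}_j$ is symmetric. By (5), property (P1) fails with probability at most $2\sum_{j\geq1}e^{-c_0\eta^2jn}$. $\blacksquare$

\paragraph{Proof under (M):}
Here $d$ is fixed, so $T\to I$ and $|V-E|\to0$ in probability. We claim that, for any deterministic family of polynomially many operators of norm at most $5$,
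\[
\max_{\cal A}\left|\,|{\cal A}E|-\tau({\cal AA}^*)^{1/2}\right|\to0\quad\mbox{in probability,}\tag{7}
\]
uniformly in the family.

To see this, truncate and recentre the $\xi_t$. This gives $E=E'+E''$, where the rows of $E'$ are independent and of norm $O(n^{-1/2})$, while $\mathbb E|E''|^2\leq\eta^2$ and $\mathbb P(|E''|>2\eta)\to0$. By the convex distance inequality of Talagrand (1995), a convex $1$-Lipschitz function of independent vectors, each with support of diameter at most $b$, deviates from its median by more than $u$ with probability at most $4e^{-u^2/(4b^2)}$. Hence all the $|{\cal A}E'|$ are simultaneously within $o_P(1)$ of their $L^2$ norms. Replacing $E'$ by $E$ changes these variables by at most $5|E''|$ and their $L^2$ norms by at most $5\eta$. As $\mathbb E|{\cal A}E|^2=\tau({\cal AA}^*)$ and $\eta$ is arbitrary, (7) follows.

The projections onto $L\Sigma^{1/2}$ and $L_0\Sigma^{1/2}$ differ by $o_P(1)$ in operator norm, uniformly over $\Sigma\in\cal E$ and over the designs. So (7) gives (P2).

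For (P1), we show that the projections onto the spaces $L_0M$, with $M$ invertible, have an $\eta$-net of polynomial size for the operator norm. We use the familiar device of taking tensor powers of nearly orthogonal vectors (see Alon (2009)). Given a basis $X_1,\dots,X_K$ of $L_0$, let $\omega(M)$ be the normalised exterior product $X_1M\wedge\dots\wedge X_KM$. Counting monomials in $M$ shows that the $\omega(M)^{\otimes2n}$ span a space of dimension at most $N=(2n^2+1)^{d^2}$.

Now $|\langle\omega(M),\omega(M')\rangle|$ is the product of the cosines of the principal angles between $L_0M$ and $L_0M'$, and the largest sine is the distance between the two projections. If this distance exceeds $\eta$, the tensor powers have inner product at most $e^{-n\eta^2}$. Once $Ne^{-n\eta^2}<1$, any $N+1$ projections separated in this way would give a strictly diagonally dominant Gram matrix, of rank $N+1$. This is impossible, so a net of size $N$ exists.

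By (7), the projection of $V$ on every $L_0M$ then has norm at most $\sqrt{\kappa_0}+\eta\sqrt d+o_P(1)$. For small $\eta$, this is less than $\theta$ with probability tending to one. We obtain (P1) for all invertible $M$, and for all $M$ by continuity. $\blacksquare$

\vskip 2mm
The next lemma is the source of the constant $2/3$. Its hypothesis (8) is the averaged stationarity equation, and its conclusion will give the positivity of the Hessian.

\paragraph{Lemma 2.}
{\it Let $P$ be an orthogonal projection on $\R^{n\times d}$ with $\tau(P)=\kappa\leq\kappa_0$, and let $Q=I-P$. Let $\Sigma=\sum_i\sigma_ie_i$ be a spectral decomposition into rank one projections, with $3+O(\alpha)\geq\sigma_1\geq\dots\geq\sigma_d>0$. Suppose that
\[
\tau(e_iQ\Sigma Q)=1+O(\alpha),\qquad i=1,\dots,d.\tag{8}
\]
If $\alpha$ is small, then $\sigma_d>0.85$, $\sigma_1/\sigma_d\leq3.6$, and every symmetric $S$ satisfies
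\[
2\tau(PSQ\Sigma QS)\leq(q+O(\alpha))|S|^2.
\]}

\paragraph{Proof:}
The operators $p_i=Pe_iP$ are nonnegative and sum to $P$. In particular $\tau(p_ip_j)\geq0$. Expanding $Q=I-P$ in (8) gives
\[
\sigma_i-2\sigma_i\tau(p_i)+\sum_j\sigma_j\tau(p_ip_j)=1+O(\alpha).\tag{9}
\]

\subparagraph{The smallest eigenvalue.}
Suppose $\sigma=\sigma_d\leq0.85$. Take $i=d$ in (9) and bound the other $\sigma_j$ by $3+O(\alpha)$. Since $p_d$ has rank at most $\kappa n\leq2n/3$,
\begin{align*}
1-O(\alpha)&\leq\sigma+\tau\left((3-2\sigma)p_d-(3-\sigma)p_d^2\right)\\
&\leq\sigma+\frac{(3-2\sigma)^2}{6(3-\sigma)}=1-\frac{2\sigma^2-12\sigma+9}{6(3-\sigma)}\leq0.99.
\end{align*}
This is false for small $\alpha$, which proves the first two assertions.

\subparagraph{The two largest eigenvalues.}
Put
\[
h=\sigma_1-\sigma_2,\quad\ell=P-p_1-p_2,\quad\lambda=\sigma_1p_1+\sigma_2p_2,\quad\beta=\sigma_1P-hp_1.
\]
Add the equations (9) for $i=1,2$ with weights $\sigma_1,\sigma_2$. The terms with $j\geq3$ contribute at least $\sigma_1\sigma_d\tau(p_1\ell)$, so
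\[
\sigma_1+\sigma_2+O(\alpha)\geq\sigma_1^2+\sigma_2^2+\tau(\lambda^2-2\sigma_1^2p_1-2\sigma_2^2p_2)+\sigma_1\sigma_d\tau(p_1\ell).
\]
Substituting $p_2=P-p_1-\ell$ and expanding, we find
\[
\tau(\lambda^2-2\sigma_1^2p_1-2\sigma_2^2p_2)=\tau(\beta^2)-\kappa(\sigma_1^2+\sigma_2^2)+\sigma_2^2\tau(\ell^2)-2\sigma_2h\tau(p_1\ell).
\]
Moreover $\sigma_1\sigma_d\geq\sigma_1^2/4\geq\sigma_2h$, and
\[
\sigma_2^2\tau(\ell^2)-\sigma_2h\tau(p_1\ell)\geq-\frac{h^2}4\tau(p_1^2)\geq-\frac{\kappa h^2}4.
\]
Together, these relations give
\[
\tau(\beta^2)\leq(\sigma_1+\sigma_2)-\frac{1-\kappa}2(\sigma_1+\sigma_2)^2-\frac{2-3\kappa}4h^2+O(\alpha)\leq\frac1{2(1-\kappa)}+O(\alpha).
\]
As $\tau(\beta)^2\leq\kappa\tau(\beta^2)$, we get
\[
\tau(\beta)\leq q+O(\alpha).\tag{10}
\]

\subparagraph{The quadratic form.}
Let $x$ be a unit eigenvector of $PSP$ in the range of $P$. Its eigenvalue is $s=\langle x,xS\rangle$, and $y=Q(xS)$ equals $x(S-sI)$. Consider the $d\times d$ matrix
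\[
N=(S-sI)(\sigma_2I+he_1)(S-sI)+\tfrac12|S|^2he_1.
\]
The matrix $x^Tx$ is nonnegative with trace one, and the numerical range of $S+\mathrm iN$ is convex (the Toeplitz--Hausdorff theorem). So some unit vector $\xi\in\mathbb C^d$ satisfies $\xi^*S\xi=s$ and $\xi^*N\xi=\tr(x^TxN)$.

The vector $\zeta=(S-sI)\xi$ is orthogonal to $\xi$. Its squared norm is the variance of a probability law on the spectrum of $S$, so
\[
|\zeta|^2\leq\tfrac14\left(\lambda_{\max}(S)-\lambda_{\min}(S)\right)^2\leq\tfrac12|S|^2.
\]
Bessel's inequality gives $|e_1\zeta|^2\leq|\zeta|^2(1-|e_1\xi|^2)$. Therefore
\[
\xi^*N\xi=\sigma_2|\zeta|^2+h|e_1\zeta|^2+\tfrac12|S|^2h|e_1\xi|^2\leq\tfrac12|S|^2\sigma_1.
\]
Since $\Sigma\leq\sigma_2I+he_1$, it follows that
\[
\langle y,y\Sigma\rangle\leq\tfrac12|S|^2\left(\sigma_1-h\langle x,xe_1\rangle\right)=\tfrac12|S|^2\langle x,\beta x\rangle.
\]
Summing over an orthonormal basis of such eigenvectors yields $2\tau(PSQ\Sigma QS)\leq|S|^2\tau(\beta)$. We conclude by (10). $\blacksquare$

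\subparagraph{Consequences of (P1).}
From now on we assume (P1) and (P2). Taking $M=vv^T$ gives
\[
|\langle Vv,Fv\rangle|\leq\theta|v||Fv|,\qquad v\in\R^d,\ F\in L.\tag{11}
\]
Hence $R^TR\geq(1-\theta^2)I=I/3$ and $R^TR\geq(1-\theta)(I+F^TF)$. In particular, $f$ is smooth and tends to infinity at infinity.

We also use the block decomposition of Recht et al.\ (2010). Let $X=FM$, with $F\in L$ and $M$ arbitrary. Order the right singular vectors of $X$ by decreasing singular value, and let $\Pi_1,\Pi_2,\dots$ project onto consecutive groups of $r$ of them; the last group may be smaller. Since $\Vert X\Pi_{j+1}\Vert^2\leq|X\Pi_j|^2/r$,
\[
\sum_{j\geq2}\Vert X\Pi_j\Vert^2\leq\alpha^2|X|^2.\tag{12}
\]
For any $d\times d$ matrix $N$, the matrix $M\Pi_jN$ has rank at most $r$. So (P1) gives $|\tr(V^TX\Pi_jN)|\leq\Vert X\Pi_j\Vert\,|N|$, that is, $|V^TX\Pi_j|\leq\Vert X\Pi_j\Vert$. Consequently
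\[
|V^TX\Pi_1|\leq\Vert X\Vert,\qquad|V^TX(I-\Pi_1)|\leq\alpha|X|.\tag{13}
\]

\subparagraph{First and second derivatives.}
For $F\in L$, put
\[
\Omega=(R^TR)^{-1}\leq3I,\qquad\bar R=R\Omega^{1/2},\qquad g(F)=|P_\Omega\bar R|.
\]
Then $\bar R^T\bar R=I$. For $H\in L\Omega^{1/2}$ with $|H|\leq1/5$,
\begin{align*}
f(F+H\Omega^{-1/2})-f(F)&=\log\det\left(I+2\sym(\bar R^TH)+H^TH\right)\\
&=2\langle\bar R,H\rangle+|H|^2-2|\sym(\bar R^TH)|^2+O(|H|^3).\tag{14}
\end{align*}
In particular, $F$ is stationary if and only if $g(F)=0$.

\paragraph{Lemma 3.}
{\it If $\alpha$ is small and $g(F)\leq\alpha$, then $\Omega\geq I/5$, $|F|=O(1)$, and $|\Omega-\Sigma|=O(\alpha)$ for some $\Sigma\in\cal E$.}

\paragraph{Proof:}
Since $F$ might be very large, we work with
\[
A=(I+F^TF)^{-1/2},\quad B=FA,\quad D=2\sym(AV^TB),\quad\rho=|B|.
\]
We have $A^2+B^TB=I$ and $\Omega=A(I+D)^{-1}A$. By (11), $|v^TDv|\leq2\theta|Av||Bv|\leq\theta|v|^2$, so $\Vert D\Vert\leq\theta$. If $s_1\geq s_2\geq\dots$ are the singular values of $F$, those of $B$ are $b_i=s_i/\sqrt{1+s_i^2}$, with the same singular vectors. Let $\Pi_j$ be the corresponding blocks. By (13), $|D|\leq2(1+\alpha\rho)$.

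\subparagraph{A bound on $\rho$.}
Let $j_0=\lfloor2\alpha^2\rho^2\rfloor+1$. For $i>j_0r$ we have $b_i^2\leq\rho^2/i\leq1/2$, so $s_i\leq\min(1,\sqrt2b_i)$. Put $M=I-\sum_{j\leq j_0}B^TB\Pi_j$. By (P1) and (12),
\[
|\langle V,F(M-A^2)\rangle|\leq\sum_{j>j_0}|FB^TB\Pi_j|\leq\sqrt r\sum_{j>j_0}\Vert B\Pi_j\Vert^2\leq\alpha\rho^2.\tag{15}
\]
Also $\rank(M-I)\leq j_0r$ and $|FM|\leq\sqrt2\rho$. Using (P1) once more,
\[
\tfrac12|\tr D|=|\langle V,FA^2\rangle|\leq\sqrt{2j_0}\,\rho+\alpha\rho^2\leq\sqrt2\rho+3\alpha\rho^2.
\]
The radial derivative of $f$ is twice
\begin{align*}
\langle\bar R,F\Omega^{1/2}\rangle&=\tr\left((I+D)^{-1}(B^TB+D/2)\right)\\
&\geq\frac{\rho^2}2+\frac{\tr D}2-\frac{|D|^2}{2(1-\theta)}\geq\frac{\rho^2}2-O(1+\rho+\alpha\rho^2).
\end{align*}
The left side is at most $g(F)|F\Omega^{1/2}|\leq\alpha\rho/\sqrt{1-\theta}$. For small $\alpha$, it follows that
\[
\rho=O(1),\qquad|F\Omega^{1/2}|=O(1),\qquad\langle\bar R,F\Omega^{1/2}\rangle=O(\alpha),\tag{16}
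\]
and that $j_0=1$.

\subparagraph{Approximation of $\Omega$.}
Put
\[
A_1=M^{1/2},\quad B_1=FA_1,\quad D_1=2\sym(AV^TB\Pi_1),\quad\Sigma_1=A_1(I+D_1)^{-1}A_1.
\]
The matrix $\Sigma_1$ is the identity on $\ker\Pi_1\cap\ker D_1$, so $\rank(\Sigma_1-I)\leq3r$. By (12), $|A_1-A|\leq|B^TB(I-\Pi_1)|=O(\alpha)$. This difference is supported where $s_i\leq1$, so $|B_1-B|=O(\alpha)$. By (13), $|D_1-D|=O(\alpha)$. We deduce
\[
|\Omega-\Sigma_1|+|F(\Omega-\Sigma_1)|+|\langle V,F(\Omega-\Sigma_1)\rangle|=O(\alpha).\tag{17}
\]
For the first two terms, compare the factors of $\Omega=A(I+D)^{-1}A$ and $F\Omega=B(I+D)^{-1}A$ with those of $\Sigma_1$ and $F\Sigma_1$. For the third, put $J=D(I+D)^{-1}$ and write
\[
\langle V,F\Omega\rangle=\langle V,FA^2\rangle-\tr(V^TBJA).
\]
The same formula holds for $\Sigma_1$, with subscripts $1$. The first terms of the two formulas differ by $O(\alpha)$, by (15). So do the second terms, because $|B|$ and $|J|$ are $O(1)$ and each of $B,J,A$ changes by $O(\alpha)$ in Frobenius norm.

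\subparagraph{A lower bound on $\Omega$.}
Let $\sigma$ be the smallest eigenvalue of $\Omega$, with unit eigenvector $v$. Put $\Omega_0=\Omega-\sigma vv^T$ and $x=|F\Omega_0^{1/2}|$. Then
\[
\langle\bar R,F\Omega^{1/2}\rangle=\sigma\langle Rv,Fv\rangle+x^2+\langle V,F\Omega_0\rangle.
\]
Since $|Rv|^2=1/\sigma$ and $F=R-V$, the first term is at least $1-\sqrt\sigma$. The matrix $\Sigma_1-\sigma vv^T-I$ has rank at most $4r$. So (P1) with $j=1$ and (17) give
\[
\langle V,F\Omega_0\rangle\geq-\theta|F\Omega_0|-O(\alpha)\geq-\sqrt2\,x-O(\alpha).
\]
As $x^2-\sqrt2x\geq-1/2$, (16) yields $\sqrt\sigma\geq1/2-O(\alpha)$. For small $\alpha$, the spectra of $\Omega$ and $\Sigma_1$ therefore lie in $[1/5,4]$. Then $|F|=O(1)$ by (16), and we choose $\Sigma\in\cal E$ within $\alpha$ of $\Sigma_1$. $\blacksquare$

\paragraph{Lemma 4.}
{\it If $\alpha$ is small and $g(F)\leq\alpha$, then $\Omega\geq\frac56I$, $|F|^2\leq1.47\kappa+O(\alpha)$, and
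\[
2|\sym(\bar R^TH)|^2\leq(q+O(\alpha))|H|^2\quad\mbox{for all }H\in L\Omega^{1/2}.
\]}

\paragraph{Proof:}
Take $\Sigma$ from lemma 3 and put $N=\Omega^{-1/2}\Sigma^{1/2}$. The square root is Lipschitz for the Frobenius norm on matrices $\geq I/5$, so $|N-I|=O(\alpha)$. As $L\Sigma^{1/2}=L\Omega^{1/2}N$, we have $\Vert P_\Sigma-P_\Omega\Vert=O(\alpha)$. For $H\in L\Omega^{1/2}$,
\[
|\langle\bar R,HN\rangle|\leq|\langle\bar R,H\rangle|+|\langle\bar R(N-I)^T,H\rangle|=O(\alpha)|H|,
\]
so $|P_\Sigma\bar R|=O(\alpha)$. The matrix $R_\Sigma=Q_\Sigma(V\Sigma^{1/2})$ equals $Q_\Sigma(\bar RN)$. Hence
\[
|R_\Sigma-\bar R|=O(\alpha).\tag{18}
\]
For the spectral projections $e_i$ of $\Sigma$, this gives $|R_\Sigma e_i|=1+O(\alpha)$. By (P2), condition (8) holds with $P=P_\Sigma$. Also $\Sigma\leq(3+O(\alpha))I$, so lemma 2 applies. In particular $\Omega\geq\frac56I$.

Next, $F=\bar R\Omega^{-1/2}-V$ is within $O(\alpha)$ of $R_\Sigma\Sigma^{-1/2}-V=-{\cal A}V$, where ${\cal A}=\Sigma^{-1/2}P_\Sigma\Sigma^{1/2}$. This operator is a projection of rank $K$, orthogonal for the inner product $\langle X,X'\Sigma\rangle$. Let $\chi=\sigma_1/\sigma_d\leq3.6$. By Wielandt's inequality (Horn and Johnson (2013), section 7.4), two vectors orthogonal for this inner product make a Euclidean angle whose cosine is at most $(\chi-1)/(\chi+1)$. Applied to the range and the kernel of $\cal A$, this gives $\Vert{\cal A}\Vert^2\leq(\chi+1)^2/(4\chi)\leq1.47$. So $\tau({\cal AA}^*)\leq1.47\kappa$, and (P2) gives the bound on $|F|^2$.

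Finally, let $H\in L\Omega^{1/2}$ with $|H|=1$, and let $\Pi$ project onto its first $r$ right singular vectors. By (12), (13) and $|F|=O(1)$,
\[
|\bar R^TH(I-\Pi)|\leq\sqrt3\left(|V^TH(I-\Pi)|+|F|\,\Vert H(I-\Pi)\Vert\right)=O(\alpha).
\]
Thus $\sym(\bar R^TH)$, whose Frobenius norm is at most one, is within $O(\alpha)$ of a symmetric matrix of rank at most $2r$. For some $S\in\cal S$ we therefore have
\begin{align*}
|\sym(\bar R^TH)|&\leq\langle H,\bar RS\rangle+O(\alpha)\leq|P_\Omega(\bar RS)|+O(\alpha)\\
&\leq|P_\Sigma(R_\Sigma S)|+O(\alpha)\leq\tau(P_\Sigma SQ_\Sigma\Sigma Q_\Sigma S)^{1/2}+O(\alpha).
\end{align*}
The third inequality uses $|\bar RS|=1$ and (18), and the fourth uses (P2). By lemma 2, the right side is at most $\sqrt{q/2}+O(\alpha)$. $\blacksquare$

\subparagraph{End of the proof.}
Put $a=(1-q)/2$. We now fix $r$ so large that lemmas 2 to 4 apply and that, whenever $g(F)\leq\alpha$, we have $|F|^2\leq1.47\kappa+\delta/2$ and
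\[
|H|^2-2|\sym(\bar R^TH)|^2\geq a|H|^2,\qquad H\in L\Omega^{1/2}.\tag{19}
\]
Lemma 1 then provides $\gamma$ and the probability bounds.

By (14) and (19), every stationary point has a positive definite Hessian. A $C^1$ function on $\R^K$ which tends to infinity at infinity and has two strict local minima also has a stationary point which is not a local minimum (Courant's mountain pass theorem; see Struwe (2008), theorem II.1.1). So the stationary point is unique, which is statement 1.

Statement 3 follows from $\frac56I\leq\Omega\leq3I$, and from the fact that the sum to be bounded equals $n|FT|^2\leq1.01\,n|F|^2$.

One step of (2) replaces $R$ by $(Q_\Omega\bar R)\Omega^{-1/2}$. As $\log\det X\leq\tr X-d$, the change in $f$ is at most
\[
|Q_\Omega\bar R|^2-d=-g(F)^2.\tag{20}
\]
By (14) and (19), there is $h_0>0$, depending only on $a$, such that
\[
f(F+H\Omega^{-1/2})-f(F)\geq-2g(F)|H|+\frac a2|H|^2
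\]
whenever $g(F)\leq\alpha$, $H\in L\Omega^{1/2}$ and $|H|\leq h_0$. Let $g_0=\min(\alpha,ah_0/5)$. If $g(F)\leq g_0$, the right side is positive for $|H|=h_0$. The open ball then contains a local minimum, which must be the global one, so $f(F)-\min f\leq2g(F)^2/a$. Hence, for every $F\in L$,
\[
g(F)^2\geq\min\left(g_0^2,\ \frac a2\,(f(F)-\min f)\right).
\]
With (20), this gives the recursion for $\Delta_k$. So $\Delta_k\to0$, and $w^{(k)}\to\hat W_n$ by statement 1.

In the original coordinates, ordinary least squares satisfies
\[
\det\Gamma_n(w^{(1)})\leq\left(\tr\Gamma_n(w^{(1)})/d\right)^d\leq\left(\tr\Gamma_n(w^0)/d\right)^d,
\]
while $\Gamma_n(\hat W_n)\geq\Gamma_n(w^0)/3$. So $\Delta_1\leq d\log(3\chi_n)$, and the bound on the number of steps follows from the recursion. $\blacksquare$

\paragraph{Proof of theorem 2.}
We break the symmetry of the model of Section 3. Let the noise be $\Gamma_0^{1/2}\xi_t$, where $\Gamma_0$ is the identity except for its entries $(1,2)$ and $(2,1)$, which equal $s>0$. After minimisation over $w$, only the observations in $J_0$ involve both of the first two components of the noise. So the limit of $\Phi_n(\Gamma)$ is
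\[
\Phi(\Gamma)+2s(1-\kappa)(\Gamma^{-1})_{12}.
\]
The added term is positive at $\Gamma_-$ and negative at $\Gamma_+$. The limit of $\Psi_n$ tends to $\Psi$ as $s\to0$, uniformly on compact sets.

Let $m=\min\Phi$. Choose a compact neighbourhood $\cal B$ of $\Gamma_-$, made of positive definite matrices, on which $(\Gamma^{-1})_{12}>0$. Since $\Psi(\Gamma_-)=\Gamma_-$, there is an open neighbourhood ${\cal B}'\subset\cal B$ of $\Gamma_-$ whose closure is mapped by $\Psi$ into the interior of $\cal B$. Choose $\eta>0$ such that $\Phi\geq m+3\eta$ on ${\cal B}\setminus{\cal B}'$. For a fixed small $s$, there is $c>0$ such that, with probability tending to one,
\[
\sup_{\cal B}|\Phi_n-\Phi|<\eta,\qquad\Psi_n({\cal B}')\subset{\cal B},\qquad\min_{\cal B}\Phi_n\geq\Phi_n(\Gamma_+)+c.
\]
We work on this event. By (3), $\Phi_n(\Gamma_+)\geq\inf U_n$. Hence
\[
\Gamma_n(w)\in{\cal B}\quad\Longrightarrow\quad U_n(w)\geq\min_{\cal B}\Phi_n\geq\inf U_n+c.\tag{21}
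\]

The set ${\cal C}=\{\Gamma\in{\cal B}:\Phi_n(\Gamma)\leq m+\eta\}$ contains $\Gamma_-$ and lies in ${\cal B}'$. By (3), $\Psi_n$ maps $\cal C$ into itself. A minimiser $\Gamma^*$ of $\Phi_n$ over $\cal B$ belongs to $\cal C$, so (3) forces $\Psi_n(\Gamma^*)=\Gamma^*$ and $U_n(w(\Gamma^*))=\min_{\cal B}\Phi_n$. Since $\Gamma^*$ is interior to $\cal B$, (21) shows that $w(\Gamma^*)$ is a local minimum with the required value.

The iteration started from $w^{(1)}=w(\Gamma_-)$ has $\Gamma_n(w^{(k)})\in\cal C$ for all $k$, so (21) applies to every iterate. Finally, multiply the $Y_t$ and the $Z_t$ on the left by $\Gamma_-^{-1/2}$. This shifts $U_n$ by a constant, leaves (2) unchanged, and makes $w(\Gamma_-)$ the ordinary least squares estimator. The theorem holds with $\Lambda=\Gamma_-^{-1/2}\Gamma_0^{1/2}$. $\blacksquare$

\head{BIBLIOGRAPHY}

\bib Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. {\it Combinatorics, Probability and Computing}, {\bf 18}, 3--15.

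\bib Barvinok, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. {\it Foundations of Computational Mathematics}, {\bf 2}, 393--412.

\bib Chen, S. and Banerjee, A. (2018). An improved analysis of alternating minimization for structured multi-response regression. {\it Advances in Neural Information Processing Systems}, {\bf 31}, 6616--6627.

\bib Dartois, S. and McKenna, B. (2026). A moment-based approach to the injective norm of random tensors. arXiv:2603.01342.

\bib Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In {\it Handbook of the geometry of Banach spaces, Vol. 1}. Amsterdam: North-Holland, 317--366.

\bib Drton, M. (2006). Computing all roots of the likelihood equations of seemingly unrelated regressions. {\it Journal of Symbolic Computation}, {\bf 41}, 245--254.

\bib Drton, M. and Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. {\it Biometrika}, {\bf 91}, 383--392.

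\bib Horn, R. A. and Johnson, C. R. (2013). {\it Matrix analysis}, 2nd edition. Cambridge: Cambridge University Press.

\bib Jain, P. and Tewari, A. (2015). Alternating minimization for regression problems with vector-valued outputs. {\it Advances in Neural Information Processing Systems}, {\bf 28}.

\bib Meckes, E. S. (2019). {\it The random matrix theory of the classical compact groups}. Cambridge: Cambridge University Press.

\bib Murray, G. D. (1977). Contribution to the discussion of the paper by Dempster, Laird and Rubin. {\it Journal of the Royal Statistical Society B}, {\bf 39}, 27--28.

\bib Oberhofer, W. and Kmenta, J. (1974). A general procedure for obtaining maximum likelihood estimates in generalized regression models. {\it Econometrica}, {\bf 42}, 579--590.

\bib Recht, B., Fazel, M. and Parrilo, P. A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. {\it SIAM Review}, {\bf 52}, 471--501.

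\bib Rynkiewicz, J. (2008). Estimation and test for multidimensional regression models. arXiv preprint, February 2008.

\bib Struwe, M. (2008). {\it Variational methods}, 4th edition. Berlin: Springer-Verlag.

\bib Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. {\it Publications Math\'ematiques de l'IH\'ES}, {\bf 81}, 73--205.

\bib Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. {\it Journal of the American Statistical Association}, {\bf 57}, 348--368.

\bib Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. {\it Journal of the Royal Statistical Society B}, {\bf 79}, 1269--1292.

\end{document}
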